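# Loop Length Determines the Scalability of Local Training for Decentralized Voltage Control in Lossless, Incrementally Passive Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when decentralized voltage controllers trained from κ-hop information can be globally near-optimal. Existing guarantees rely on spatial decay of the Q-function, which frequency droop destroys under the average reward. We study nonlinear stochastic droop dynamics with bounded degree, lossless lines, voltage-independent active loads, incremental passivity, Lipschitz rewards and a small time step. We prove a screening property that replaces decay: up to a vanishing average error, the exterior of a region acts on it only through the mean line flows. This leads to a dichotomy for every infinite class of topologies closed under taking connected induced subgraphs. If chordless loops have bounded length, the best worst-case loss per bus is of order $\kappa^{-1/2}$, up to a logarithm, and separately trained areas attain it. Otherwise every κ-local method loses a constant in the worst case, for every κ. The positive result needs no discounting, entropy regularization, convexity or size-independent mixing time.

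## I. Introduction

Inverter-based distributed generations (DGs) are taking over much of the voltage regulation in power grids. Each DG runs a primary droop controller, whose voltage reference is set by a secondary controller using local measurements. Multi-agent reinforcement learning (MARL) can tune these secondary controllers, but centralized training becomes impractical as the grid grows.

Xu, Zheng and Qu [1] addressed this difficulty with the scalable network-aware (SNA) framework, in which each actor learns from the truncated critics of its κ-hop neighbors. They trained 114 DGs and bounded the truncation error using the exponential decay property of [2]. Their bound decays at the rate of the discount factor and concerns the actor objective. It leaves open whether local training can approach the best long-run performance of the whole grid.

The general theory does not settle this question. For the average reward, decay is proved under weak-interaction conditions [3], [4]. Near-optimal local policies can be computed on directed trees when decay holds [5]. Global convergence is known for entropy-regularized problems with weak interaction [6], [7]. However, frequency droop shares every power imbalance among all DGs, and we show that the average-reward Q-function can then have no spatial decay at all.

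On the power systems side, area-wise training has been used empirically [8], and gradients of linear gains can be computed locally in a structured model [9]. Lower bounds are known for communication during execution [10] and for predicting DC power flows by message passing [11]. These works do not identify the topologies on which local training is globally near-optimal.

In this paper, we answer the question for lossless, incrementally passive grids under Assumptions 1–3 below. The main contributions are the following.

1. A screening property is proved on every bounded-degree graph (Theorem 1). It allows nonlinear lines and nonlinear stochastic policies.
2. When loops are short, separately trained areas of diameter κ are within $O(\kappa^{-1/2}\log\kappa)$ per bus of the best decentralized policy in the given class (Theorem 2). For finite policy classes, model-free training takes a number of steps independent of the grid size.
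3. This rate is optimal up to the logarithm, even on a path. On large rings and square meshes, every κ-local method has a constant worst-case loss. These bounds give the dichotomy in Theorem 4.

The closest mathematical ancestor of Theorem 1 is the coupling argument by which Funaki and Spohn [12] showed that a convex lattice interface is determined by its mean tilt. Here there is no translation invariance or Gibbs measure, and the estimate is quantitative. We also adapt Nash's inequality [13], trace estimates for linearized dynamics [14], variance estimates from homogenization [15], Baker's shifting technique [16] and layering partitions [17].

Section II formulates the problem, and Section III gives preliminaries. Section IV presents the method and the theorems. Section V treats specific topologies, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

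### A. Voltage Control on a Droop-Controlled Grid

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $N$ buses and degree at most $\Delta\ge2$. Orient its lines, and let $B$ be the incidence matrix. Bus $i$ has an angle $\theta_i$ and a vector $z_i\in\mathbb R^d$ containing its voltage, filtered measurements and controller memory.

For a line $e=(i,j)$, put $y_e=(B^\top\theta)_e=\theta_i-\theta_j$. Its active flow $f_e$ and its other effects $q_{ei},q_{ej}\in\mathbb R^d$, such as reactive flows, are functions of $(y_e,z_i,z_j)$. All quantities are deviations from a scheduled operating point. The dynamics are

$$
\begin{aligned}
D_i(\theta_{i,t+1}-\theta_{i,t})&=h\big[p_i(\xi_{i,t})-(Bf_t)_i\big],\\
z_{i,t+1}-z_{i,t}&=h\Big[g_i^{\pi_i}(z_{i,t},\xi_{i,t})-\sum_{e\ni i}q_{ei,t}\Big].
\end{aligned}\tag{1}
$$

The first equation is frequency droop. In the second, $g_i^{\pi_i}$ describes the DG in closed loop with a local policy $\pi_i$ from a given class $\mathcal P_i$. The $\xi_{i,t}$ are independent standard Gaussian vectors in $\mathbb R^d$. They generate load fluctuations, measurement noise and random actions. Thus (1) is a networked Markov decision process.

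Bus $i$ earns $r_{i,t}=r_i^{\pi_i}(z_{i,t},\xi_{i,t})$. Define

$$
J_i(\pi)=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r_{i,t},\qquad
J=\frac1N\sum_iJ_i,\qquad
J^*=\sup_{\pi\in\prod_i\mathcal P_i}J(\pi).
$$

The following assumptions are in force throughout, for all policies in the given classes. The prefix $\delta$ denotes the difference between two evaluations with the same noise.

**Assumption 1 (Regularity).** We have $1\le D_i\le K$. The maps $p_i,g_i^{\pi_i},f_e,q_{ei}$ are $C^1$. These maps and the rewards are $K$-Lipschitz and have norm at most $K$ at the origin.

**Assumption 2 (Balanced schedule).** For every bus, $\mathbb E\,p_i(\xi)=0$.

**Assumption 3 (Incremental passivity).** There are $m>0$ and a matrix $0\preceq S\preceq KI$ such that

$$
\begin{aligned}
\delta y_e\,\delta f_e+\delta z_i^\top\delta q_{ei}+\delta z_j^\top\delta q_{ej}
&\ge m\,\delta y_e^2-\delta z_i^\top S\delta z_i-\delta z_j^\top S\delta z_j,\\
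\delta z_i^\top\delta g_i^{\pi_i}&\le-m|\delta z_i|^2-\Delta\,\delta z_i^\top S\delta z_i .
\end{aligned}\tag{2}
$$

The step satisfies $0<h\le m/(2C_1)$, where $C_1=C_1(\Delta,K)$ is fixed in the Appendix.

Positive constants $c,C$ depend only on $(\Delta,d,K,m,h)$, and $C_k$ may also depend on $k$. None depends on $N$.

### B. Formulation of Local Training

The *data* of a bus are its dynamics, rewards, policy class and incident line laws. A training rule is **κ-local** if each output $\hat\pi_i$ is a function of the graph, a shared random seed, and the data within κ hops of $i$.

This permits unlimited computation and simulation on each neighborhood. It also covers every online learner that starts from a fixed state and uses at most κ environment steps and one-hop message rounds in total. Define

$$
\operatorname{Loss}(\mathcal G,\kappa)=\inf_{\kappa\text{-local rules}}\ \sup_{\text{instances on }\mathcal G}\big(J^*-\mathbb E\,J(\hat\pi)\big).
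$$

The instances range over Assumptions 1–3 with fixed constants. For the lower bounds we take $m\le1/2$ and $K$ large enough in terms of Δ, so that the linear grids below are included.

### C. Justification for the Assumptions

Consider a lossless line with susceptance $\beta_e$ and scheduled angle $y_e^0$, and let $z_i$ be the logarithm of the voltage. Up to additive constants, its flows are

$$
f_e=\beta_ee^{z_i+z_j}\sin(y_e^0+y_e),\qquad
q_{ei}=\beta_e\big(e^{2z_i}-e^{z_i+z_j}\cos(y_e^0+y_e)\big).
$$

By Young's inequality, a Lipschitz line law with $\partial f_e/\partial y_e\ge2m$ satisfies the first part of (2) for some $S$. The AC law has these properties on any compact operating box with angle differences below 90°. Outside the box it must be extended so as to keep them, so loss of synchronism is not modeled. The second part of (2) requires sufficient local voltage feedback. Similar monotonicity constraints on neural policies are used to certify stability in [18].

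Taking $\tau_e=\tan y_e^0$ and $\beta_e=(1+\tau_e^2)^{1/2}$, and linearizing, gives

$$
f_e=y_e+\tau_e(z_i+z_j),\qquad
q_{ei}=\tau_ef_e+2\beta_ez_i-\beta_e^2(z_i+z_j).\tag{3}
$$

A **linear grid** has lines (3) with $|\tau_e|\le\tau_0:=1/(4\Delta)$, and buses with $D_i=1$ and $g_i=-z_i+a_i$ for a constant reference $a_i$. If $d>1$, the extra coordinates are uncoupled and have $g=-z$. The left side of the first inequality in (2) is at least

$$
\delta y^2+2\tau_e\,\delta y\,(\delta z_i+\delta z_j)\ge\tfrac12\delta y^2-4\tau_e^2(\delta z_i^2+\delta z_j^2).
$$

Hence (2) holds with $m=1/2$ and $S=4\tau_0^2I$.

## III. Preliminaries

### A. Stationary Operation

A common rotation of the angles has no physical effect. We therefore use the reduced state $u=((y_e)_e,(z_i)_i)$. To *open* a line means to delete it from (1), which freezes its flows at their scheduled values. The remaining graph may be disconnected.

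**Lemma 1.** *For every policy and every set of opened lines, there is a stationary reduced state $u_t$, determined by $(\xi_s)_{s<t}$, to which all reduced trajectories converge. It satisfies*

$$\mathbb E|u_t|^2\le CN,\qquad B\,\mathbb Ef_t=0.$$

Thus the mean flows form a circulation. On a radial grid they vanish, whatever the policies are.

### B. Failure of the Decay Property

Critic truncation requires the Q-function of a bus to depend little on distant states. For the average reward, the difference of this function between two initial states is $\sum_t\mathbb E\,\delta r_{i,t}$.

**Proposition 1.** *Take a linear grid on a path with $N\ge4$, $\tau_e=\tau_0$ and $r_i=z_i$. Raising $\theta_N$ by one changes the Q-function of some bus within one hop of bus $\lfloor N/2\rfloor$ by at least $c$.*

A positive result must therefore use a different kind of locality.

## IV. Methods

### A. Screening Property

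We compare two closed-loop grids with the same buses, coefficients $D_i$ and noise. The second may have opened lines, and has ν connected components.

For $w\ge1$, call $\eta:\mathcal N\to[0,1]$ a **window of width $w$** if two conditions hold:

- $|\eta_i-\eta_j|\le1/w$ on every line of $\mathcal G$;
- wherever $\eta_i>0$, the grids have the same $p_i$, the same $g_i^{\pi_i}$, and the same incident lines and line laws.

Elsewhere the grids may differ arbitrarily. Put $\eta_e^2=(\eta_i^2+\eta_j^2)/2$. With δ denoting the difference of the two stationary solutions, define

$$
\mathcal D=\mathbb E\Big[\sum_e\eta_e^2\,\delta y_e^2+\sum_i\eta_i^2|\delta z_i|^2\Big],\qquad
\mathcal T=\sum_e\eta_e^2\,(\mathbb E\delta y_e)(\mathbb E\delta f_e).
$$

**Theorem 1 (Screening).** *Under Assumptions 1–3, every window of width $w$ satisfies*

$$\mathcal D\le\frac2m\mathcal T+C\Big(\frac Nw+\nu\Big).\tag{4}$$

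*Consequently,*

$$\mathcal D\le C\Big(\sum_e\eta_e^2(\mathbb E\delta f_e)^2+\frac Nw+\nu\Big).$$

So one number per line, its mean flow, summarizes the effect of all exterior loads and policies, up to the stated error.

### B. Area Training

Fix a root bus, and let $\operatorname{dep}(i)$ be the distance from it. A *branch at depth $r\ge1$* is a connected component of the subgraph on $\{i:\operatorname{dep}(i)\ge r\}$. The **loop span** $k$ is the largest distance in $\mathcal G$ between two depth-$r$ buses of one branch at depth $r$, over all $r$, minimized over the root. Radial grids have $k=0$.

**Algorithm 1: Area training with diameter κ**

1. Take a root attaining the loop span, and set $\ell=\lfloor(\kappa-k)/2\rfloor$.
2. Choose $s\in\{0,\dots,\ell-1\}$ to minimize $\sum_i(1+\rho_i)^{-1}$, where $\rho_i=\operatorname{dist}(\operatorname{dep}(i),s+\ell\mathbb Z)$.
3. In the training environment, open the lines between depths $r-1$ and $r$ for all $r\in s+\ell\mathbb Z$. The components are the *areas*.
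4. In parallel, let each area maximize its own average reward over its joint policy.
5. Deploy these policies on the full grid.

If $\ell<2$, Steps 2 and 3 are replaced by making each bus an area. Otherwise, if $N\le\ell$, the whole grid is one area. Let $J_i^\circ(\pi)$ be the average reward of bus $i$ in its isolated area.

**Theorem 2 (Global near-optimality).** *Let Assumptions 1–3 hold, let $\mathcal G$ have loop span $k$, and let $\kappa\ge2$. Every area has diameter at most κ in $\mathcal G$, and every joint policy satisfies*

$$\frac1N\sum_i|J_i(\pi)-J_i^\circ(\pi)|\le C_k\frac{\log\kappa}{\sqrt\kappa}.\tag{5}$$

*Hence, if each area is solved to expected error $\epsilon$ per bus, then*

$$J^*-\mathbb E\,J(\hat\pi)\le\epsilon+2C_k\frac{\log\kappa}{\sqrt\kappa}.$$

**Corollary 1 (Model-free training).** *Suppose also that $|\mathcal P_i|\le n_\pi$ for all $i$, and let $\epsilon\in(0,1)$. An area with $n$ buses can reach expected error $\epsilon$ per bus from its observed rewards in $(Cn\,n_\pi^n/\epsilon)^9$ simulation steps. Since $n\le\Delta^{\kappa+1}$, this number is bounded independently of $N$.*

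The corollary uses exhaustive search and is only meant to establish independence of $N$. Theorem 2 transfers the guarantee of any area-level optimizer to the full grid.

### C. Rationale

We now show that neither the rate nor the restriction on loops is an artifact of Algorithm 1. Let $Z$ be the orthogonal projection onto the space $\ker B$ of circulations. Define the **loop coupling**

$$\Lambda(\mathcal G,\kappa)=\frac1N\max\ \alpha^\top Z\alpha'.$$

The maximum is over $\alpha,\alpha'\in[-1,1]^{\mathcal E}$ whose supports have endpoint sets at distance at least $\kappa+3$. It measures how much circulating flow one region can drive through a distant region.

**Theorem 3 (Lower bounds).** *The following bounds hold for every $\kappa\ge1$, even when the instances are restricted to linear grids.*

*(a) Every graph of degree at most Δ satisfies $\operatorname{Loss}(\mathcal G,\kappa)\ge\Lambda(\mathcal G,\kappa)^2/(8\Delta^3)$.*

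*(b) The path with $12\kappa$ buses satisfies $\operatorname{Loss}(\mathcal G,\kappa)\ge c/\sqrt\kappa$.*

In the instances for (a), all rewards within κ hops of a bus that has a choice are zero. The exact critics guiding that bus in the SNA framework therefore vanish, and longer training cannot help.

A loop is *chordless* if no line joins two of its nonconsecutive buses. Our main result follows.

**Theorem 4 (Dichotomy).** *Let $\mathfrak G$ be an infinite class of connected graphs of degree at most Δ, closed under taking connected induced subgraphs. With instances as in Section II-B, exactly one of the following holds.*

*(i) The chordless loops in $\mathfrak G$ have length at most some $L$, and for all $\kappa\ge2$,*

$$\frac c{\sqrt\kappa}\le\sup_{\mathcal G\in\mathfrak G}\operatorname{Loss}(\mathcal G,\kappa)\le C_L\frac{\log\kappa}{\sqrt\kappa}.$$

*(ii) The chordless loops have unbounded length, and $\sup_{\mathcal G\in\mathfrak G}\operatorname{Loss}(\mathcal G,\kappa)\ge c$ for every κ.*

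*Proof.* In case (i), we bound the loop span by a layering argument as in [17]. Let $i,j$ be depth-$r$ buses of a branch Γ at depth $r$, with neighbors $i',j'$ at depth $r-1$. If $i'$ and $j'$ are equal or adjacent, then $\operatorname{dist}(i,j)\le3$.

Otherwise, join $i'$ to $j'$ by a shortest path with interior in Γ, and by a shortest path with interior at depths at most $r-2$. The two interiors are not adjacent, so the paths form a chordless loop. Thus $k\le L/2+3$. Algorithm 1 is κ-local, so Theorem 2 gives the upper bound. An infinite bounded-degree class has unbounded diameter, so $\mathfrak G$ contains every path. Theorem 3(b) gives the lower bound.

In case (ii), $\mathfrak G$ contains arbitrarily long rings. Apply Theorem 3(a) and the calculation in Section V-B. ∎

## V. Case Study

### A. Radial and Weakly Meshed Feeders

Theorem 4(i) covers trees, ladders and feeders with short loops. The radius needed for loss ε lies between $c\,\epsilon^{-2}$ and $C_L\,\epsilon^{-2}\log^2(1/\epsilon)$ for small ε. Together with Proposition 1, this shows that scalable training is possible without decay of the Q-function.

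### B. Rings

Orient a ring consistently, so that $Z=\mathbf 1\mathbf 1^\top/N$. Let $N\ge4\kappa+12$, and take the indicators of two opposite arcs with $\lfloor N/4\rfloor$ lines each. Then

$$\Lambda\ge\lfloor N/4\rfloor^2/N^2\ge1/25.$$

Closing one switch between the ends of a long feeder thus turns a vanishing loss into a constant loss. This happens although a ring can be cut into small pieces by opening a small fraction of its lines.

### C. Square Meshes

Short faces do not prevent this failure. Consider the $n\times n$ mesh with $n\ge4\kappa+12$. Let $X_1$ and $X_2$ be its first and last $\lfloor n/4\rfloor$ columns. On the vertical lines from row $s$ to row $s+1$, set $\alpha=-\sin(\pi s/n)$ in $X_1$ and $\alpha'=\sin(\pi s/n)$ in $X_2$. All other entries are zero.

Let $L_n$ be the path Laplacian and $\mu=4\sin^2(\pi/2n)$. The divergence of the sine profile is an eigenvector of $L_n$ with eigenvalue μ and squared norm $\mu n/2$. Since $Z=I-B^\top(BB^\top)^+B$,

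$$\alpha^\top Z\alpha'=\frac n2\,\mathbf 1_{X_1}^\top\,\mu(L_n+\mu I)^{-1}\mathbf 1_{X_2}.$$

Each column of $\mu(L_n+\mu I)^{-1}$ sums to one. From either end up to its diagonal entry, it is proportional to $\cosh(\omega(s-\frac12))$, where $s$ counts from that end and $2\cosh\omega=2+\mu$. Since $\omega\le\pi/n$ and $\cosh\pi<12$, every entry is at least $1/(12n)$. Hence $\Lambda\ge1/600$, and Theorem 3(a) gives a constant loss.

### D. Comprehensive Evaluation

| Topology | Worst-case loss per bus at radius κ |
|---|---|
| Radial, or bounded chordless loops | $\kappa^{-1/2}$, up to a logarithm |
| Rings | Bounded below by a constant |
| Square meshes | Bounded below by a constant |

The upper bounds concern the average bus, not the worst bus. They do not cover line losses, voltage-dependent active loads, electromagnetic transients or discontinuous rewards, so they do not apply directly to the simulator of [1].

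The lower bounds persist in every model class containing the linear grids. They are worst-case statements that use bus-dependent rewards, and they do not exclude good performance on a particular benchmark.

## VI. Conclusion

In lossless, incrementally passive grids, distant controllers act on a region mainly through mean line flows. Short loops confine these flows, so separately trained areas are globally near-optimal, at a rate that is sharp up to a logarithm. Rings and square meshes transmit them across the grid and defeat every local rule in the worst case. It remains open how little global coordination suffices on meshed grids, and how losses change the picture.

## Appendix

### A. Proof of Lemma 1

For $x=(\theta,z)$, let $\nabla x$ be its reduced state. Use the inner product

$$\langle x,x'\rangle=\sum_i(D_i\theta_i\theta_i'+z_i^\top z_i'),$$

with norm $\|\cdot\|$. Write (1) as $x_{t+1}=x_t+hF(x_t,\xi_t)$. Summing (2) and using the Lipschitz bounds gives, for every $v$,

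$$
\langle\delta x,\delta F\rangle\le-m|\nabla\delta x|^2,\quad
\|\delta F\|^2\le C_1|\nabla\delta x|^2,\quad
|\langle v,\delta F\rangle|\le C_1|\nabla v||\nabla\delta x|.\tag{6}
$$

We choose $C_1(\Delta,K)$ large enough for (6) and for (12) below. The condition on $h$ then gives

$$\|\delta x+h\,\delta F\|^2\le\|\delta x\|^2-hm|\nabla\delta x|^2.\tag{7}$$

By differentiation, (6) and (7) also hold for the linearized dynamics.

Work on one component with $n$ buses. Let $P$ be the orthogonal projection onto $X=\{x:\sum_iD_i\theta_i=0\}$. The map $F$ is rotation invariant, and $\delta F\in X$. Define a self-adjoint operator $\mathcal L$ on $X$ by $\langle v,\mathcal Lv\rangle=|\nabla v|^2$. Its increasing eigenvalues satisfy

$$\lambda_j\ge c(j/n)^2.\tag{8}$$

Indeed, the vertices of a connected graph can be ordered so that consecutive ones are within distance three [19]. Each line lies on a bounded number of the connecting paths. Hence the graph Laplacian dominates a constant multiple of a path Laplacian, whose $j$th nonzero eigenvalue is at least $4j^2/n^2$. The weights $D_i$ cost a factor of at most $K$. The $z$ coordinates contribute eigenvalues equal to one, and $\dim X\le(d+1)n$. This proves (8).

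By (7) and (8), the update $x\mapsto x+hPF(x,\xi)$ is a strict contraction of $X$, uniformly in ξ. Starting it at time $-l$ and letting $l\to\infty$ gives an attracting stationary solution in $L^2$. Stationarity implies

$$0=2\,\mathbb E\langle Px_t,F\rangle+h\,\mathbb E\|PF\|^2 .$$

Compare $F$ with $F(0,\xi_t)$ using (6). The terms $\theta_ip_i$ have mean zero by Assumption 2 and independence. We obtain

$$(2m-2hC_1)\,\mathbb E|u_t|^2\le C\sqrt{n\,\mathbb E|u_t|^2}+Cn,$$

so $\mathbb E|u_t|^2\le Cn$. Finally, $\mathbb E\,PF=0$ by stationarity, and $\mathbb E(I-P)F=0$ by Assumption 2. Therefore

$$\mathbb E\,F(x_t,\xi_t)=0,\tag{9}$$

which includes $B\,\mathbb Ef_t=0$. Summing over components completes the proof. ∎

### B. Size-Independent Fluctuation Bounds

The contraction rate above deteriorates with $n$. The next lemma shows that only a small fraction of the directions can be slow. Let $\mathsf J_t=\partial_xF(x_t,\xi_t)$, and define on $X$

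$$M_{t,s}=(I+h\mathsf J_{t-1})\cdots(I+h\mathsf J_s),\qquad M_{s,s}=I.$$

The subscript HS denotes the Hilbert–Schmidt norm.

**Lemma 2.** *On a component with $n$ buses, along every trajectory and for all $t\ge0$ and $v\in X$,*

$$
\|M_{t,0}\|_{\rm HS}^2+\sum_{l\ge t}\|\nabla M_{l,0}\|_{\rm HS}^2\le\frac{Cn}{\sqrt{1+t}},\qquad
\|(M_{t,0}-I)v\|^2\le Ct|\nabla v|^2.
$$

*Proof.* Let $\Sigma=M_{t,0}M_{t,0}^*$ and $\Theta_t=\operatorname{tr}\Sigma$. By (7), $0\preceq\Sigma\preceq I$ and

$$\Theta_{t+1}\le\Theta_t-hm\|\nabla M_{t,0}\|_{\rm HS}^2=\Theta_t-hm\operatorname{tr}(\mathcal L\Sigma).\tag{10}$$

In an eigenbasis of $\mathcal L$, each diagonal entry of Σ lies in $[0,1]$. Thus the indices $j>\Theta_t/2$ carry at least half of the trace. By (8), $\operatorname{tr}(\mathcal L\Sigma)\ge c\,\Theta_t^3/n^2$. It follows that $\Theta_{t+1}^{-2}\ge\Theta_t^{-2}+c/n^2$ as long as $\Theta_{t+1}>0$. Since $\Theta_0\le(d+1)n$, we get $\Theta_t\le Cn/\sqrt{1+t}$. Telescoping (10) bounds the sum.

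For the last claim, let $v_l=M_{l,0}v$. By (6),

$$
\|v_{l+1}-v\|^2-\|v_l-v\|^2
\le-hm|\nabla v_l|^2+2hC_1|\nabla v||\nabla v_l|\le C|\nabla v|^2 .
$$

Sum over $l<t$. ∎

Let $\mathcal F_t=\sigma(\xi_s:s<t)$. On a disconnected grid, $P$ and $M_{t,s}$ act componentwise.

**Lemma 3.** *Consider a stationary grid with ν components, and let $t\ge0$.*

*(a) If Ψ is vector-valued and $L_\Psi$-Lipschitz, then $\Psi_t=\Psi(u_t,\xi_t)$ satisfies*

$$\mathbb E\big|\mathbb E(\Psi_t\mid\mathcal F_0)-\mathbb E\Psi_t\big|^2\le CL_\Psi^2N/\sqrt{1+t}.$$

*(b) We have $\mathbb E\|P(x_t-x_0)\|^2\le CN\sqrt t$ and $\mathbb E\|(I-P)(x_t-x_0)\|^2\le C\nu t$.*

*Proof.* The Gaussian Poincaré inequality [20] states that a Lipschitz function $Y$ of finitely many independent standard Gaussian vectors satisfies

$$\mathbb E|Y-\mathbb EY|^2\le\sum_s\mathbb E\|\partial_{\xi_s}Y\|_{\rm HS}^2.$$

We apply it conditionally on $\mathcal F_{-l}$ and let $l\to\infty$, using triviality of the tail σ-field. For $s<t$,

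$$\partial_{\xi_s}Px_t=M_{t,s+1}\Xi_s,\qquad \Xi_s=hP\,\partial_\xi F(x_s,\xi_s),$$

and $\Xi_s$ has operator norm at most $C$.

For (a), Jensen's inequality and stationarity bound the left side by

$$CL_\Psi^2\sum_{s<0}\mathbb E\|\nabla M_{t,s+1}\|_{\rm HS}^2=CL_\Psi^2\sum_{l\ge t}\mathbb E\|\nabla M_{l,0}\|_{\rm HS}^2.$$

Lemma 2 gives the claim.

For (b), the vector $P(x_t-x_0)$ has mean zero. We split its derivatives into three ranges and use Lemma 2 in each.

- For $0\le s<t$, the derivative is $M_{t,s+1}\Xi_s$. These terms contribute at most $CN\sum_{l=1}^tl^{-1/2}\le CN\sqrt t$.
- For $-t\le s<0$, it is $(M_{t,0}-I)M_{0,s+1}\Xi_s$. The first factor has operator norm at most two, so the same bound applies.
- For $s<-t$, it has the same form. The last claim of Lemma 2 and stationarity give at most $Ct\sum_{l\ge t}\mathbb E\|\nabla M_{l,0}\|_{\rm HS}^2\le CN\sqrt t$.

On each component, the rotation part has squared norm $h^2(\sum_{s<t}\sum_ip_{i,s})^2/\sum_iD_i$, with $s$ starting at zero. Its mean is at most $Ct$. ∎

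### C. Proof of Theorem 1

Mark the second grid by a prime. For reduced vectors, define

$$[v,v']=\sum_e\eta_e^2v_ev_e'+\sum_i\eta_i^2v_i^\top v_i'.$$

Opened lines have weight zero and are omitted. Let $\langle\cdot,\cdot\rangle_\eta$ be the inner product of Appendix A with the extra weight $\eta_i^2$ at bus $i$. Put

$$G_t=F(x_t,\xi_t)-F'(x_t',\xi_t),\qquad\zeta_t=(x_t-x_0)-(x_t'-x_0').$$

Let $\phi_t$ be the reduced vector with line entries $\delta f_{e,t}$ and bus entries $-G^z_{i,t}$. We use the increment $\zeta_t$ as a test function because Lemma 3 controls it, whereas the angles themselves can be large.

*Step 1: energy balance.* Since $\zeta_0=0$ and $\zeta_{t+1}=\zeta_t+hG_t$,

$$0\le\frac{\|\zeta_T\|_\eta^2}{2h}=\sum_{t=0}^{T-1}\Big(\langle\zeta_t,G_t\rangle_\eta+\frac h2\|G_t\|_\eta^2\Big).$$

Where $\eta_i>0$, we have $D_iG_i^\theta=-(B\,\delta f)_i$. In particular $\|G_t\|_\eta^2\le2\Delta[\phi_t,\phi_t]$. For any bus function ψ,

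$$\eta_i^2\psi_i-\eta_j^2\psi_j=\eta_e^2(\psi_i-\psi_j)+\tfrac12(\eta_i^2-\eta_j^2)(\psi_i+\psi_j).\tag{11}$$

Use this with $\psi=\zeta_t^\theta$, together with $|\eta_i^2-\eta_j^2|\le2\eta_e/w$ and $\nabla\zeta_t=\delta u_t-\delta u_0$. This gives

$$\langle\zeta_t,G_t\rangle_\eta\le-[\delta u_t,\phi_t]+[\delta u_0,\phi_t]+\frac Cw\|\zeta_t\|\,[\phi_t,\phi_t]^{1/2}.$$

*Step 2: passivity.* We have

$$
[\delta u,\phi]=\sum_e\big(\eta_e^2\delta y_e\delta f_e+\eta_i^2\delta z_i^\top\delta q_{ei}+\eta_j^2\delta z_j^\top\delta q_{ej}\big)-\sum_i\eta_i^2\delta z_i^\top\delta g_i .
$$

Every term with nonzero weight involves a law common to both grids. Replace $\eta_i^2$ and $\eta_j^2$ by $\eta_e^2$ in the line terms, apply (2), and change the weights back in the terms containing $S$. Each replacement changes a weight by at most $1/w$. By Lemma 1, the total expected cost is at most $CN/w$. The same replacements apply to the Lipschitz bound on φ. Hence

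$$\mathbb E[\delta u_t,\phi_t]\ge m\mathcal D-\frac{CN}w,\qquad
2\Delta\,\mathbb E[\phi_t,\phi_t]\le C_1\mathcal D+\frac{CN}w,\tag{12}$$

where the coefficient $C_1$ depends only on Δ and $K$.

*Step 3: loss of memory.* By (9), the bus entries of $\mathbb E\phi_t$ vanish. Thus $[\mathbb E\delta u_0,\mathbb E\phi_t]=\mathcal T$. The vector $\delta u_0$ is $\mathcal F_0$-measurable. Also, $\phi_t$ is the difference of two $C$-Lipschitz functions, one for each grid. Cauchy–Schwarz and Lemma 3(a) give

$$\mathbb E[\delta u_0,\phi_t]\le\mathcal T+C\sqrt{\mathcal DN}\,(1+t)^{-1/4}.$$

*Step 4: choice of horizon.* Take $T=\lceil w^2\rceil$ and put $\mathcal B=N/w+\nu$. Lemma 3(b) gives $\mathbb E\|\zeta_t\|^2\le Cw^2\mathcal B$ for $t<T$. Take expectations in Step 1, divide by $T$, and insert Steps 2 and 3:

$$m\mathcal D\le\mathcal T+C\mathcal B+C\sqrt{\mathcal B(\mathcal D+\mathcal B)}+\frac{hC_1}2\mathcal D .$$

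The last term is at most $m\mathcal D/4$. The square-root term is at most $m\mathcal D/4+C\mathcal B$. This proves (4). The second statement follows from Young's inequality and

$$\mathcal T\le\mathcal D^{1/2}\Big(\sum_e\eta_e^2(\mathbb E\delta f_e)^2\Big)^{1/2}.\qquad∎$$

### D. Proofs of Theorem 2 and Corollary 1

If $\ell<2$, then $\kappa<k+4$ and (5) follows from Lemma 1. If the whole grid is one area, the left side of (5) is zero. So assume $2\le\ell<N$.

*The areas.* The area containing the root has diameter at most $2\ell$. Any other area lies in one branch at some depth $r\in s+\ell\mathbb Z$. Each of its buses is within $\ell$ hops of a depth-$r$ bus of that area. Its diameter is therefore at most $2\ell+k\le\kappa$.

Averaging over $s$ gives the first bound below. The second holds because every area not containing the root has a bus with $\rho_i=0$.

$$\sum_i\frac1{1+\rho_i}\le\frac{CN\log\ell}\ell,\qquad\nu\le\frac{CN\log\ell}\ell.\tag{13}$$

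*The mean-flow term.* Fix any joint policy, and compare the full grid with the isolated areas. For $1\le w\le\ell$, define

$$\chi(r)=\min\Big\{1,\frac{(\operatorname{dist}(r,s+\ell\mathbb Z)-k-2)_+}w\Big\},\qquad\eta_i=\chi(\operatorname{dep}(i)).$$

This is a window of width $w$.

Let $\varphi=\mathbb Ef-\mathbb Ef'$, with $f'=0$ on opened lines. Let $\psi=\mathbb E\theta-\mathbb E\theta'$, with angles centered on each component. Lemma 1 gives $B\varphi=0$ and $|\varphi|^2\le CN$. On unopened lines $\psi_i-\psi_j=\mathbb E\delta y_e$, and the squares of these numbers sum to at most $CN$.

Orient the lines between consecutive depths away from the root. Pair $B\varphi=0$ with $\eta^2\psi$ and use (11):

$$\mathcal T=\sum_{r\ge1}\big(\chi(r)^2-\chi(r-1)^2\big)\sum_\Gamma\sum_{e=(i,j)\in\partial\Gamma}\varphi_e\,\frac{\psi_i+\psi_j}2 .$$

Here Γ ranges over the branches at depth $r$, and $\partial\Gamma$ is the set of lines entering Γ. Since φ is a circulation, $\sum_{e\in\partial\Gamma}\varphi_e=0$. We may therefore subtract $\psi_v$ from the last factor, where $v$ is any depth-$r$ bus of Γ.

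Every endpoint of a line in $\partial\Gamma$ is joined to $v$ by a path of length at most $k+1$. If $\chi(r)\ne\chi(r-1)$, then $\operatorname{dist}(r,s+\ell\mathbb Z)\ge k+2$, so this path uses no opened line. Bounded degree and Cauchy–Schwarz now give

$$|\mathcal T|\le\frac2w\sum_e|\varphi_e|\sum_{\substack{e'\text{ unopened}\\ \operatorname{dist}(e,e')\le k+1}}|\mathbb E\delta y_{e'}|\le\frac{C_kN}w .$$

*Summation over widths.* By Theorem 1,

$$\sum_{i:\ \rho_i\ge k+2+w}\mathbb E|\delta z_i|^2\le C_k\Big(\frac Nw+\nu\Big).$$

Multiply by $w$ and sum over the powers of two $w\le\ell$. Bus $i$ receives total weight at least $(\rho_i-k-2)_+$. Using (13) and Lemma 1, we obtain

$$\sum_i(1+\rho_i)\,\mathbb E|\delta z_i|^2\le C_kN\log\ell .$$

Cauchy–Schwarz with (13) yields $\sum_i\mathbb E|\delta z_i|\le C_kN\log\ell/\sqrt\ell$. The rewards are Lipschitz and $\ell\le\kappa\le2\ell+k+1$, so (5) follows.

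The partition does not depend on the policy, and $\sum_iJ_i^\circ$ is a sum of separate area objectives. Applying (5) to $\hat\pi$ and to any competing policy finishes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Run each of the at most $n_\pi^n$ joint policies for $T$ steps from the zero state. Select the one with the largest empirical reward.

The reward per bus is $K/\sqrt n$-Lipschitz in the state and noise. Couple a run with the stationary solution. By (7), (8) and Lemma 1, $\sum_t\mathbb E|\delta u_t|^2\le Cn^3$. The two empirical rewards thus differ by at most $Cn/\sqrt T$ in $L^1$.

The stationary reward per bus has second moment at most $C$. By Lemma 3(a), its covariance at lag $t\ge1$ is at most $Ct^{-1/4}$ in absolute value. So each estimate has expected absolute error at most $C(nT^{-1/2}+T^{-1/8})$. The expected selection error is at most $2n_\pi^n$ times this quantity. It suffices to take $T=\lceil(Cn\,n_\pi^n/\epsilon)^8\rceil$. ∎

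### E. Proofs of Proposition 1 and Theorem 3

For a linear grid, define

$$(Uz)_e=\tau_e(z_i+z_j),\qquad(H_0z)_i=z_i+\sum_{e=\{i,j\}}\big(2\beta_ez_i-\beta_e^2(z_i+z_j)\big).$$

Then

$$f=B^\top\theta+Uz,\qquad z_{t+1}-z_t=h\,(a-H_0z_t-U^\top f_t).\tag{14}$$

The matrix $H_0$ is symmetric, has bounded entries, and couples only neighbors. Also,

$$z^\top H_0z\ge|z|^2-|Uz|^2\ge|z|^2/2.$$

On a path, $f_j$ denotes the flow from bus $j$ to bus $j+1$.

*Proof of Proposition 1.* By (7) and (8), $P\delta x_t$ tends to zero geometrically. The sum of the angle differences is conserved, so each $\delta\theta_i$ tends to $1/N$. Summing (1) over time and over the first $j<N$ buses gives $h\sum_t\delta f_{j,t}=-j/N$. Summing (14) over time then gives

$$\Big(H_0\sum_t\delta z_t\Big)_i=\frac{\tau_0(2i-1)}{hN},\qquad1<i<N.$$

Take $i=\lfloor N/2\rfloor$. One of the three entries of $\sum_t\delta z_t$ on the left must have magnitude at least $c$. ∎

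*Proof of Theorem 3(a).* Assume $\Lambda>0$, and let $\alpha,\alpha'$ attain it, with endpoint sets $A,A'$. Set

$$\varepsilon^2=\Lambda/(4\Delta^3),\qquad\tau=\varepsilon(\alpha+\alpha')/2,\qquad p=0.$$

Since $\Lambda\le|\mathcal E|/N\le\Delta/2$, we have $|\tau_e|\le\tau_0$. Moreover,

$$U\mathbf 1_A=\varepsilon\alpha,\qquad U\mathbf 1_{A'}=\varepsilon\alpha',\qquad\|U\|_{\rm op}^2\le\Delta\varepsilon^2/2.$$

In steady state $Bf=0$, so (14) gives $f=ZUz$ and $z=H^{-1}a$. Here $H=H_0+W\succeq I/2$ and $W=U^\top ZU$.

Put $v=H_0\mathbf 1_A$ and $v'=H_0\mathbf 1_{A'}$. These vectors have bounded entries, and their supports are more than κ hops apart. We use

$$H_0H^{-1}H_0=H_0-W+WH^{-1}W,\qquad\mathbf 1_{A'}^\top H_0\mathbf 1_A=0$$

to obtain

$$\frac1N|v'^\top H^{-1}v|\ge\varepsilon^2\Lambda-\frac{\Delta^2\varepsilon^4}2\ge\frac{\Lambda^2}{8\Delta^3}.$$

Let each bus choose $a_i\in\{v_i,-v_i\}$. Consider the two instances with rewards $r_i=\sigma v_i'z_i$, where $\sigma=\pm1$. Then $J=\sigma v'^\top H^{-1}a/N$, and both instances have $J^*\ge\Lambda^2/(8\Delta^3)$.

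Every bus with a nontrivial choice sees the same data within κ hops in both instances. A κ-local rule therefore produces the same distribution of $a$ in both. Its two expected rewards sum to zero, so one of them is nonpositive. ∎

*Proof of Theorem 3(b).* Let $N=12\kappa$, $\tau_e=\tau_0$ and $a=0$. In the *quiet* instance $p=0$, so the stationary voltages vanish. In the *noisy* instance, $p_i$ is standard Gaussian on the last quarter of the path and zero elsewhere.

Consider the stationary noisy instance, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The total injection $Y=h\sum_{t=0}^{T-1}\sum_ip_{i,t}$ satisfies $\|Y\|_2=h\sqrt{TN}/2$. For $j\le N/2$, summing (1) and using Lemma 3(b) gives

$$-h\sum_{t=0}^{T-1}f_{j,t}=\sum_{i\le j}(\theta_{i,T}-\theta_{i,0})=\frac jNY+R_j,\qquad\|R_j\|_2\le CNT^{1/4}.$$

Take $T=C'N^2$ with a sufficiently large integer constant $C'$. For $N/4<i\le N/2$, it follows that

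$$\Big\|h\sum_{t=0}^{T-1}(f_{i-1,t}+f_{i,t})\Big\|_2\ge\frac h8\sqrt{TN}.$$

By (14) and stationarity, the left side is at most $CT\max_{|j-i|\le1}\|z_j\|_2$. This maximum is therefore at least $c/\sqrt N$.

Split the second quarter of the path into κ consecutive triples. The stationary voltages are centered Gaussian variables. Hence each triple contains a bus with $\mathbb E|z_i|\ge2\varepsilon$, where $\varepsilon=c'/\sqrt N$ and $c'>0$ is a small constant.

Give each of these κ buses two policies with identical dynamics. One earns $-|z_i|$, and the other pays the fixed cost ε. Set all other rewards to zero, and use the same policies and rewards in both instances.

Paying the fixed cost loses ε in the quiet instance. Not paying it loses at least ε in the noisy instance. These buses cannot distinguish the instances from their κ-hop data. The two expected losses in $J$ therefore sum to at least $\kappa\varepsilon/N$, and one of them is at least $\varepsilon/24\ge c/\sqrt\kappa$. ∎
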